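# THE EXACT RANGE OF THE REDUCTION PRINCIPLE FOR LINEAR FIELDS OVER CONVEX WINDOWS AND CLASSES OF WEIGHTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Consider a linear random field on $\mathbb Z^d$ whose coefficients are homogeneous of degree $-\beta$, $d/2<\beta<d$, and whose i.i.d. innovations have finite variance. Doukhan, Lang and Surgailis reduced its weighted empirical process to a weighted sample mean, for weights and shifts fixed in advance. We determine how far this reduction can be made uniform in the weights and shifts. For $d\ge2$ it holds simultaneously over all convex observation windows if and only if $\beta<d/2+2d/(d+1)$. For general classes of bounded weights the critical exponent of $L^1$ bracketing entropy is $(3d-2\beta)/(2\beta-d)$: the reduction holds below this value, and there are counterexamples at it. These results need no smoothness of the innovations. The same exponent is critical for classes of bounded shifts if the innovation law dominates a multiple of Lebesgue measure on an interval.

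MSC: 60F17; 60G60; 52C07

## 1. Introduction and main results

Let $\{\zeta_u,\ u\in\mathbb Z^d\}$ be i.i.d. with mean zero and variance one, and consider the linear field
$$X_t=\sum_{u\in\mathbb Z^d}b_u\zeta_{t+u},\qquad b_u=B_0(u/|u|)|u|^{-\beta}\quad(u\ne0),\qquad d/2<\beta<d.\tag{1.1}$$
Here $b_0$ is arbitrary, and $B_0$ is bounded, almost everywhere continuous, and nonzero at some point of continuity. These assumptions are in force throughout. They imply that, for some $v\in\mathbb Z^d\setminus\{0\}$,
$$|b_u|\le C(1+|u|)^{-\beta},\qquad b_{kv}=k^{-\beta}b_v\ne0\quad(k\ge1).$$
Since $|\mathbb Ee^{iy\zeta_0}|\le e^{-y^2/4}$ for small $y$, the sites $kv$ alone give
$$|\Phi(a)|\le C\exp(-c|a|^{1/\beta}),\qquad \Phi(a):=\mathbb Ee^{iaX_0}.\tag{1.2}$$
Hence the distribution function $F$ of $X_0$ has a bounded density $f$ with bounded derivatives.

Put $A_N=[1,N]^d\cap\mathbb Z^d$, $n=N^d$ and $H=3/2-\beta/d\in(1/2,1)$. The natural normalization of sums over $A_N$ is $n^H=N^{3d/2-\beta}$. For weights $\gamma$ and shifts $\xi$ in $[-1,1]^{A_N}$, let
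$$\mathcal S_N^{(\gamma,\xi)}(x)=\sum_{t\in A_N}\gamma_t\{I(X_t\le x+\xi_t)-F(x+\xi_t)+f(x+\xi_t)X_t\}.$$
The *uniform reduction principle* of Doukhan, Lang and Surgailis [12] states that $\sup_x|\mathcal S_N^{(\gamma,\xi)}(x)|=o_P(n^H)$ for each non-random choice of $(\gamma,\xi)$. They assume that $\zeta_0$ has $2+\delta$ moments and a polynomially decaying characteristic function. The one-dimensional predecessors of their theorem are [10,15,16].

Scan statistics and shape-constrained estimators select the weights or shifts from a large class $\Theta_N$ after seeing the data. The relevant quantity is then
$$M_N(\Theta_N)=\sup_{(\gamma,\xi)\in\Theta_N}\ \sup_{x\in\mathbb R}|\mathcal S_N^{(\gamma,\xi)}(x)|.$$
We say that *reduction holds over* $\Theta_N$ if $M_N(\Theta_N)=o_P(n^H)$, and we ask how large $\Theta_N$ can be.

Our main example is the class of convex windows. Let $\mathcal Q$ be the family of all convex subsets of $[0,1]^d$. Let $\Theta_N^{\rm conv}$ consist of the pairs $\gamma_t=I(t\in NQ)$, $\xi=0$, with $Q\in\mathcal Q$. Put
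$$\beta_d=\frac d2+\frac{2d}{d+1}.$$

THEOREM 1.1. – *Let $d\ge2$.*

(i) *If $\beta<\beta_d$, then $\mathbb EM_N(\Theta_N^{\rm conv})\le Cn^{H-\kappa}$ for some $\kappa>0$.*

(ii) *If $\beta\ge\beta_d$, then for all large $N$ and every realization of the field,*
$$M_N(\Theta_N^{\rm conv})\ge cn^{(d-1)/(d+1)}\ge cn^H.$$
*In this case $\mathbb EM_N(\Theta_N^{\rm conv})\le Cn^{(d-1)/(d+1)}(\log n)^C$.*

Thus reduction over convex windows always holds for $d=2,3$, while for $d=4$ it holds exactly when $\beta<18/5$.

Write $b(y)=B_0(y/|y|)|y|^{-\beta}$ and $g_Q(y)=\int_Qb(y-z)\,dz$. Let $W$ be the centered Gaussian process on $\mathcal Q$ with covariance $\int g_Qg_{Q'}$.

COROLLARY 1.2. – *Let $d\ge2$. The processes*
$$G_N(Q,x)=n^{-H}\sum_{t\in A_N\cap NQ}\{I(X_t\le x)-F(x)\}$$
*converge weakly in $\ell^\infty(\mathcal Q\times\mathbb R)$ to a tight limit if and only if $\beta<\beta_d$. The limit is then $-f(x)W(Q)$.*

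We measure the size of a general class by its $L^1$ bracketing entropy. Say that a class satisfies condition $\mathrm E(\rho,K)$, $K\ge1$, if for every $\varepsilon\in(0,1]$ it can be partitioned into at most $\exp(K\varepsilon^{-\rho})$ cells, on each of which
$$\sum_{t\in A_N}(\operatorname{osc}\gamma_t+\operatorname{osc}\xi_t)\le\varepsilon n.$$
Here $\operatorname{osc}$ is the supremum minus the infimum over the cell. A sequence $\Theta_N$ *admits the exponent* $\rho$ if it satisfies $\mathrm E(\rho,K_N)$ with $K_N\le C(\log n)^C$. We always write
$$r=\frac{\rho}{1+\rho},\qquad \rho_*=\frac H{1-H}=\frac{3d-2\beta}{2\beta-d},$$
so that $\rho<\rho_*$ is equivalent to $r<H$.

THEOREM 1.3. – *Let $\Theta_N$ admit the exponent $\rho>0$, and assume one of the following:*

(a) *for each $N$, all pairs in $\Theta_N$ have the same shift $\xi$;*

(b) *the law of $\zeta_0$ dominates a positive multiple of Lebesgue measure on some interval.*

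*If $\rho<\rho_*$, then $\mathbb EM_N(\Theta_N)\le Cn^{H-\kappa}$ for some $\kappa>0$. If $\rho\ge\rho_*$, then $\mathbb EM_N(\Theta_N)\le Cn^r(\log n)^C$ for $N\ge2$.*

THEOREM 1.4. – *For every $\rho>0$ there are two sequences of classes admitting the exponent $\rho$, one with $\xi\equiv0$ and one with $\gamma\equiv1$, with the following property. For every field (1.1) there is $c>0$ such that*
$$\mathbb P\big(M_N(\Theta_N)\ge cn^r\big)\to1.$$
*In particular, reduction fails over these classes when $\rho\ge\rho_*$.*

We have not optimized $\kappa$, and we do not know whether (b) can be dropped when the shifts vary.

Uniformity over finite-dimensional families of shifts is classical in regression [15,18]. Classes of functions of the observations are treated in [7] for Gaussian sequences and in [8] for causal linear sequences. The central limit theorem for a long-range dependent linear field on a single region is in [19]. The set-indexed invariance principles of [1,4,14] concern partial sums and rest on entropy integrals. Deb and Mukherjee [9] found a trade-off between dependence and entropy for mixing sequences. This is the closest phenomenon known to us, but their results concern the size of the supremum under mixing assumptions and do not give a reduction principle.

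For independent observations the critical exponent is $1$, and convex sets are already too large a class when $d=3$; see [13]. The order $n^{(d-1)/(d+1)}$ is that of the isotropic discrepancy studied by Schmidt [22] and Stute [24]. Under long-range dependence, a sum over $\varepsilon n$ sites has standard deviation at most $C(\varepsilon n)^H$. Inserting this in Dudley's integral gives only the range $\rho<2H$, even for Gaussian partial sums, and $2H<\rho_*$.

Section 2 contains the lower bounds and some applications. Theorem 1.3 and Corollary 1.2 are proved in Section 3. Sections 4 and 5 prove the two lemmas below.

We write $U\lesssim V$ for $U\le C(\log n)^CV$, and we take $N$ large. Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\Lambda=(\log n)^{\beta+3}$, let $k_\Lambda$ have Fourier transform $\chi(\cdot/\Lambda)$, and define
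$$\psi(y)=\int_{-\infty}^yk_\Lambda(z)\,dz,\qquad h(y)=I(y\ge0)-\psi(y).$$

LEMMA 1.5. – *Under the assumptions of Theorem 1.3, let $\rho\ge d/\beta$ and let $\Theta_N$ be finite, with nonnegative weights. Then*
$$\mathbb E\max_{\Theta_N}\sup_x\Big|\sum_{t\in A_N}\gamma_th(x+\xi_t-X_t)\Big|\lesssim n^r.$$

LEMMA 1.6. – *For $d\ge2$, the class $\Theta_N^{\rm conv}$ satisfies $\mathrm E((d-1)/2,C\log^2n)$.*

Lemma 1.5 says that the high frequencies of the indicator obey the bound for independent data, up to logarithms. Its proof builds conditional independence without a time order. In case (a) we remove the interactions between sites one scale at a time. In case (b) we extract an independent Gaussian component by restricted invertibility. On the remaining low frequencies, a shift acts as the weight $e^{-ia\xi_t}$, and the field can be approximated by finitely dependent fields.

Lemma 1.6 is a lattice version of Bronshtein's entropy bound [6]. That bound controls lattice counts only for $\varepsilon\ge1/N$, whereas the critical scale in Theorem 1.1 is $\varepsilon=N^{-2d/(d+1)}$.

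## 2. Lower bounds and some applications

### 2.1. Proof of Theorem 1.4

LEMMA 2.1. – *Suppose that, for some $T\subset A_N$ and some $\gamma^0$, the class $\Theta_N$ contains $(\gamma^0+I_{T'},0)$ for all $T'\subset T$. Then $M_N(\Theta_N)\ge c|T|$ for every realization, where $c>0$ depends only on $F$.*

*Proof.* – Put $J_x(y)=I(y\le x)-F(x)+f(x)y$. For fixed $y$, the function $x\mapsto J_x(y)$ has a unit jump at $y$. So there is $x\ne y$ with $J_x(y)\ne0$, and $|J_x|$ is bounded away from zero near $y$. Any $x$ with $f(x)>0$ serves for all large $|y|$. By compactness there are $x_1,\dots,x_k$ with $\inf_y\sum_i|J_{x_i}(y)|>0$.

Hence $\sum_{t\in T}|J_{x_i}(X_t)|\ge2c|T|$ for some $i$. This sum is the difference of two values of $\mathcal S_N(x_i)$: take for $T'$ the set where $J_{x_i}(X_t)$ is positive, and then the set where it is negative. $\square$

*Weights.* Fix $T\subset A_N$ with $|T|=\lfloor n^r\rfloor$ and take all pairs $(I_{T'},0)$, $T'\subset T$. One cell suffices when $\varepsilon\ge n^{r-1}$. Otherwise $\varepsilon^{-\rho}>n^r$ and we use singletons. Thus $\mathrm E(\rho,1)$ holds, and Lemma 2.1 gives the lower bound.

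*Shifts.* Put $\alpha=d/\rho$. Take $\gamma\equiv1$ and $\xi_t=g(t/N)$, with $g$ in the unit ball of the Hölder space $C^\alpha([0,1]^d)$. This ball has entropy $O(\varepsilon^{-d/\alpha})$ in the uniform norm [25, Theorem 2.7.1], so the class admits the exponent $\rho$. The lower bound uses an integrality argument familiar from discrepancy theory; compare [22].

Let $x_0$ maximize $f$. Put $\ell=\lceil C_1N^{\alpha/(d+\alpha)}\rceil$ and $\omega=(\ell/N)^\alpha$. Choose $k=\lfloor N/\ell\rfloor^d\asymp n^r$ disjoint cubes $R$ of side $\ell$. Place in each a rescaled copy of a fixed nonnegative smooth bump, with amplitude at most $c_0\omega$. For small $c_0$, the sum of any subfamily of these bumps is an admissible shift.

Since $\omega\ell^d\ge C_1^{d+\alpha}$, for large $C_1$ the amplitudes can be adjusted so that
$$\sum_{t\in R}\{F(x_0+\xi_t)-F(x_0)\}=\tfrac12\qquad\text{for every }R.$$
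Switching on the bump in $R$ changes $\mathcal S_N(x_0)$ by
$$\Delta_R=\text{an integer}-\tfrac12+\sum_{t\in R}\{f(x_0+\xi_t)-f(x_0)\}X_t.$$
These changes add over the cubes, and $f'(x_0)=0$. Therefore
$$M_N\ge\frac12\sum_R|\Delta_R|\ge\frac k4-C\omega^2\sum_{t\in A_N}|X_t|.$$
The last term has mean at most $C\omega^2n\le C\omega k=o(k)$. $\square$

Together with Theorem 1.3, this shows that under (b) reduction over the Hölder ball of shifts holds if and only if
$$\alpha>\frac{d(2\beta-d)}{3d-2\beta}.$$

### 2.2. Convex windows

*Proof of Theorem 1.1.* – For $\rho=(d-1)/2$ we have $r=(d-1)/(d+1)$, and $r<H$ is equivalent to $\beta<\beta_d$. Both upper bounds follow from Lemma 1.6 and Theorem 1.3(a).

Bárány and Larman [3] proved that the convex hull of the lattice points in a ball of large radius $R$, centered at a lattice point, has at least $cR^{d(d-1)/(d+1)}$ vertices. Take such a ball of radius $N/3$ in $[1,N]^d$, and let $T$ be the vertex set. The polytope remains convex when any subset of $T$ is deleted from it. So Lemma 2.1 applies. $\square$

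### 2.3. Monotone weights

Let $d\ge2$ and $\xi=0$, and let $\gamma$ range over the coordinatewise nondecreasing functions $A_N\to[0,1]$. *Reduction holds over this class if and only if $\beta<d/2+1$.*

Indeed, these weights are mixtures of indicators of upper sets, so it is enough to consider upper sets. Divide $A_N$ into boxes of side $\ell=\lceil\varepsilon N\rceil$, truncated at the boundary. The boxes form $O((N/\ell)^{d-1})$ chains in the direction $(1,\dots,1)$. An upper set that meets a box contains all later boxes of its chain. Recording the first box met in each chain leaves at most $C\varepsilon n$ sites undecided if $\ell\ge2$, and none if $\ell=1$. Thus the exponent $d-1$ is admitted, and $d-1<\rho_*$ means $\beta<d/2+1$.

Conversely, some level set of $t_1+\dots+t_d$ has at least $N^{d-1}/d$ points. Lemma 2.1 applies to it, with $\gamma^0$ the indicator of the higher levels.

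### 2.4. Rank statistics

Let $d\ge2$. Let $R_t=\sum_{s\in A_N}I(X_s\le X_t)$ be the ranks and $\bar R$ their average. The Wilcoxon scan statistic for a convex anomaly is
$$\widehat T_N=\sup_{Q\in\mathcal Q}\Big|n^{-1}\sum_{t\in A_N\cap NQ}(R_t-\bar R)\Big|.$$
Put $w_t=I(t\in NQ)-|A_N\cap NQ|/n$. Since $\sum_tw_t=0$, the expression inside the modulus equals
$$-\frac1n\sum_s\sum_tw_tI(X_t<X_s)=\Big(\frac1n\sum_sf(X_s)\Big)\sum_tw_tX_t+O\big(M_N(\Theta_N^{\rm conv})\big).$$
For $\beta<\beta_d$, Theorem 1.1, Corollary 1.2 and the ergodic theorem give
$$n^{-H}\widehat T_N\Rightarrow\Big(\int f^2\Big)\sup_{Q\in\mathcal Q}\big|W(Q)-\operatorname{vol}(Q)W([0,1]^d)\big|.$$

## 3. Proofs of Theorem 1.3 and Corollary 1.2

From now on, distances between sites are taken in the sup norm. Sums over $t$ run over $A_N$ unless otherwise indicated.

Suppose that $A_N$ is partitioned into at most $m$ sets $T$, called *colours*. Suppose that each colour carries a $\sigma$-field $\mathcal G_T$ and $\sigma$-fields $\mathcal H_t\supset\mathcal G_T$, $t\in T$, that are conditionally independent given $\mathcal G_T$. For $t\in T$ write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_T]$. An *array* is a vector $Y=(Y_t)$ in which $Y_t$ is $\mathcal H_t$-measurable. Put
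$$\|Y\|=\sum_t\operatorname{ess\,sup}\mathbb E_t|Y_t|,\qquad \Sigma(Y)=\sum_t(Y_t-\mathbb E_tY_t).$$
The next lemma combines standard bracketing [13,20] with the use of Hölder's inequality over colours, as in Janson [17].

LEMMA 3.1. – *Let $\rho>1$, $K\ge1$ and $\mu>0$. Let $\mathcal Y$ be a finite family of arrays with $|Y_t|\le1$ and $\|Y\|\le\mu$. Suppose that, for each $\varepsilon\in(0,1]$, it can be partitioned into at most $\exp(K\varepsilon^{-\rho})$ cells with $\|\operatorname{osc}Y\|\le\varepsilon\mu$. Then*
$$\mathbb E\max_{\mathcal Y}|\Sigma(Y)|\le C_\rho\{\mu^r(Km)^{1-r}+Km\}.$$

*Proof.* – Let $|Y_t|\le2$ and $|\lambda|\le1/(4m)$. Hölder's inequality, conditional independence and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb Ee^{\lambda\Sigma(Y)}\le\prod_T\Big(\mathbb Ee^{m\lambda\sum_{t\in T}(Y_t-\mathbb E_tY_t)}\Big)^{1/m}\le e^{2m\lambda^2\|Y\|}.$$
Hence, for at most $e^k$ such arrays, where $k\ge1$ and each has norm at most $\nu$,
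$$\mathbb E\max|\Sigma(Y)|\le C(\sqrt{km\nu}+km).\tag{3.1}$$

Let $\varepsilon_j=2^{-j}$. By taking common refinements we make the partitions nested, with at most $\exp(CK\varepsilon_j^{-\rho})$ cells at level $j$. Let $\pi_jY$ be a fixed representative of the level $j$ cell of $Y$. Let $J\ge0$ be the first index with $\varepsilon_J\mu\le Km\varepsilon_J^{-\rho}$.

We have $\|\pi_jY-\pi_{j-1}Y\|\le2\varepsilon_j\mu$. If $\Delta$ is the oscillation array of the level $J$ cell of $Y$, then
$$|\Sigma(Y-\pi_JY)|\le\Sigma(\Delta)+2\varepsilon_J\mu.$$
Apply (3.1) to the arrays $\pi_0Y$, to the increments, and to the arrays $\Delta$. Since $\rho>1$, we obtain the bound
$$C\sum_{j\le J}\Big(\sqrt{Km\mu\varepsilon_j^{1-\rho}}+Km\varepsilon_j^{-\rho}\Big)+2\varepsilon_J\mu\le CKm\varepsilon_J^{-\rho}.$$
Finally, either $J=0$ or $\varepsilon_J^{-\rho}\le2^\rho(\mu/(Km))^r$. $\square$

In the next two lemmas $\rho>1$, and $\mathcal W\subset[-1,1]^{A_N}$ is a finite class of weights satisfying $\mathrm E(\rho,K)$.

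LEMMA 3.2. – *Let $g:\mathbb R\to\mathbb C$ be $\sigma$-Lipschitz. Put $Z_t=g(X_t)-\mathbb Eg(X_t)$ and $Z_t^{(j)}=\mathbb E[Z_t\mid\zeta_u,\ |u-t|<2^j]$. Then, for $J\ge0$,*
$$\|Z_t-Z_t^{(J)}\|_2\le C\sigma2^{Jd(H-1)},\tag{3.2}$$
$$\mathbb E\max_{w\in\mathcal W}\Big|\sum_tw_tZ_t^{(J)}\Big|\le CK\sigma n^r\sum_{j=0}^J2^{jd(H-r)}.\tag{3.3}$$

*Proof.* – We may take $g$ real. The conditional variance of $Z_t$ is at most $\sigma^2\sum_{|u|\ge2^J}b_u^2$, which gives (3.2).

Fix $j$ and put $D_t=Z_t^{(j)}-Z_t^{(j-1)}$, with $Z_t^{(-1)}=0$. Then $\mathbb ED_t=0$ and $\|D_t\|_2\le s:=C\sigma2^{jd(H-1)}$. The $D_t$ are independent along each of the $m=2^{(j+1)d}$ cosets of $2^{j+1}\mathbb Z^d$. We use these cosets as colours, with trivial $\mathcal G_T$.

Split $D_t=\sum_{i\ge0}D_{t,i}$ according to the events $|D_t|\le s$ for $i=0$, and $2^{i-1}s<|D_t|\le2^is$ for $i\ge1$. Lemma 3.1 applies to the arrays $w_tD_{t,i}/(2^is)$ with $\mu=4^{1-i}n$. If $\mu\ge Km$, it gives the bound $C\mu^r(Km)^{1-r}$. If $\mu<Km$, the same bound follows from the trivial bound $2\mu$. Hence
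$$\mathbb E\max_w\Big|\sum_tw_tD_t\Big|\le Csn^r(Km)^{1-r}\sum_{i\ge0}2^{i(1-2r)}.$$
The series converges because $r>1/2$. Summing over $j$ gives (3.3). $\square$

LEMMA 3.3. – *Put $Z_t(a)=e^{iaX_t}-\Phi(a)-ia\Phi(a)X_t$. There is $\kappa>0$ such that, for all real $a$,*
$$\mathbb E\max_{w\in\mathcal W}\Big|\sum_tw_tZ_t(a)\Big|\le CK|a|(1+|a|)\times\begin{cases}n^{H-\kappa},&r<H,\\ n^r\log n,&r\ge H.\end{cases}$$

*Proof.* – Lemma 3.2 applies with $\sigma=2|a|$. If $r\ge H$, choose $N\le2^J<2N$ and combine (3.2) with (3.3).

Let $r<H$ and $\eta=(1-H)/8$. Choose $L=2^J$ with $L^d\asymp n^{1-\eta}$. By (3.3), the terms $Z_t^{(J)}$ contribute at most $CK|a|n^{H-\eta(H-r)}$.

To treat $Z_t-Z_t^{(J)}$, put $\ell=\lceil N^{1/2}\rceil$ and
$$Y_t=\sum_{|u|\ge L}b_u\zeta_{t+u},\qquad X_t'=\sum_{|u|<\ell}b_u\zeta_{t+u},\qquad U_t=e^{iaX_t'}-\mathbb Ee^{iaX_t'}.$$
Write $y=\|Y_0\|_2$, so that $ny\le Cn^{H+\eta/2}$. We have
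$$Z_t-Z_t^{(J)}=e^{ia(X_t-Y_t)}(e^{iaY_t}-\mathbb Ee^{iaY_t})-ia\Phi(a)Y_t.$$
Moreover,
$$|e^{iaY_t}-\mathbb Ee^{iaY_t}-iaY_t|\le a^2(Y_t^2+y^2),\qquad \|e^{ia(X_t-Y_t)}-\Phi(a)-U_t\|_2\le C|a|n^{-4\eta},$$
and $y\le Cn^{-4\eta}$. Consequently
$$\sum_t\mathbb E|Z_t-Z_t^{(J)}-iaY_tU_t|\le Ca^2n^{1-4\eta}y\le Ca^2n^{H-3\eta}.$$

It remains to bound $\max_w|\sum_tw_tY_tU_t|$. Use the partition of $\mathcal W$ at $\varepsilon=n^{-2\eta}$. Replacing $w$ by a representative of its cell costs at most $C(\varepsilon n\sum_tY_t^2)^{1/2}$, whose mean is at most $Cn^{H-\eta/2}$. There are at most $e^k$ representatives, with $k=Kn^{2\eta\rho}$.

Partition $A_N$ by intersecting cubes of side $L/2$ with cosets of $2\ell\mathbb Z^d$. This gives $q\le Cn^{\eta+1/2}$ sets $T$. For each $T$, the variables $U_t$, $t\in T$, are bounded, centered and independent. They are also jointly independent of $(Y_t)_{t\in T}$, since $\ell+L/2\le L$.

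By Hoeffding's inequality, applied conditionally on $(Y_t)_{t\in T}$, the expected maximum over representatives of $|\sum_{t\in T}w_tY_tU_t|$ is at most $Cy\sqrt{k|T|}$. The sum of these bounds over $T$ is at most
$$Cy\sqrt{kqn}\le CKn^{H+\eta(1+\rho)-1/4}\le CKn^{H-1/8},$$
because $1+\rho<1/(1-H)$. $\square$

*Proof of Theorem 1.3.* – We begin with three reductions.

First, by right continuity, the supremum over $x$ can be restricted to points different from all $X_t-\xi_t$. So $\sup_x|\mathcal S_N^{(\gamma,\xi)}(x)|$ is lower semicontinuous in $(X_t)_{t\in A_N}$. By Lindelöf's theorem, $M_N$ is a supremum over a fixed countable subclass. It is therefore measurable, and by monotone convergence we may take $\Theta_N$ finite.

Second, by treating positive and negative parts separately we may take $\gamma\ge0$.

Third, $1<d/\beta<\rho_*$, so by increasing $\rho$ if necessary we may assume $\rho\ge d/\beta$.

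By (1.2), $\|F-F*k_\Lambda\|_\infty+\|f-f*k_\Lambda\|_\infty\le C/n$. Since $F*k_\Lambda=\mathbb E\psi(\cdot-X_0)$, Fourier inversion gives
$$\mathcal S_N^{(\gamma,\xi)}(x)=\sum_t\gamma_th(x+\xi_t-X_t)-\frac1{2\pi}\int e^{-iax}\chi(a/\Lambda)\sum_t\gamma_te^{-ia\xi_t}Z_t(a)\frac{da}{ia}+O\Big(\frac1n\sum_t(1+|X_t|)\Big).$$
Lemma 1.5 bounds the first term. The real and imaginary parts of $\gamma_te^{-ia\xi_t}$ form classes satisfying $\mathrm E(\rho,K_N(1+|a|)^\rho)$. Apply Lemma 3.3 to them and integrate over $|a|\le2\Lambda$. This costs only a power of $\log n$, which in the case $r<H$ is absorbed by decreasing $\kappa$. $\square$

*Proof of Corollary 1.2.* – Put $W_N(Q)=n^{-H}\sum_{t\in A_N\cap NQ}X_t$. The step functions
$$g_{N,Q}(y)=N^{\beta-d}\sum_{t\in A_N\cap NQ}b_{\lfloor Ny\rfloor-t}$$
converge pointwise to $g_Q$ and are bounded by $C(1+|y|)^{-\beta}$. Hence they converge in $L^2$. Since $W_N(Q)=n^{-1/2}\sum_ug_{N,Q}(u/N)\zeta_u$, Lindeberg's theorem gives finite-dimensional convergence of $W_N$ to $W$.

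Let $\beta<\beta_d$ and choose $\max\{1,(d-1)/2\}<\rho<\rho_*$. By Bronshtein's theorem [6], $\mathcal Q$ can be partitioned into at most $\exp(C\varepsilon^{-(d-1)/2})$ cells of Hausdorff diameter at most $\varepsilon$. The members of a cell differ only within distance $2\varepsilon$ of the boundary of one of them. This region contains at most $C(\varepsilon+1/N)n$ points of $N^{-1}A_N$. Using these partitions for $\varepsilon\ge N^{-1/2}$ and Lemma 1.6 for smaller $\varepsilon$, we obtain $\mathrm E(\rho,K)$ with $K$ independent of $N$.

Now apply Lemma 3.2 with $g(y)=y$ and $2^{Jd}\asymp\delta n$, and bound the contribution of $X_t-X_t^{(J)}$ by the Cauchy–Schwarz inequality. For fixed $\varepsilon,\delta$ and large $N$, the largest oscillation of $W_N$ on a cell of Bronshtein's partition has mean at most
$$C\delta^{H-r}+C\varepsilon^{1/2}\delta^{H-1}.$$
Choosing first $\delta$ and then $\varepsilon$ small proves asymptotic tightness [25, Theorem 1.5.6]. Theorem 1.1(i) transfers the convergence to $G_N$.

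Let $\beta\ge\beta_d$. Theorem 1.3, applied to single windows, shows that any limit has the finite-dimensional distributions of $-fW$. A tight Gaussian limit forces asymptotic equicontinuity in its $L^2$ semimetric [25, Example 1.5.10]. The windows of Section 2.2 differ by finite sets, so their mutual distances in this semimetric are zero. Yet at a median $x$ of $F$, the oscillation of $G_N(\cdot,x)$ over these windows equals $|T|/(2n^H)\ge c$. $\square$

## 4. Proof of Lemma 1.5

We shall use the bounds $|h(y)|\le C/(1+|y|)$, $|\psi'|\le C\Lambda$ and
$$|h(y)-h(y')|\le I(|y|\le|y-y'|)+C\Lambda|y-y'|.\tag{4.1}$$
The sum in the lemma is at most $Cn$ in modulus, so events of probability $O(1/n)$ can be discarded.

In particular, we may discard the event $\max_t|X_t|>n^2$, after which the range $|x|>n^3$ contributes $O(1)$. Since $\gamma\ge0$, the indicator is monotone and $\psi$ is Lipschitz, we may restrict $x$ to the grid
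$$\mathcal X=n^{-2}\mathbb Z\cap[-n^3,n^3]$$
at a further cost $O(1)$. In Lemma 3.1 our cells will be products of a cell of $\Theta_N$ and a single point of $\mathcal X$. This adds $C\log n$ to $K_N$.

### 4.1. Case (a)

*Step 1: a small set of smoothing sites.* Choose $M$ such that $\mathbb P(|\zeta_0|\le M)\ge3/4$ and the law of $\zeta_0$ given $|\zeta_0|\le M$ is nondegenerate. Call a site $u$ *good* if $|\zeta_u|\le M$. Let $\mathcal B$ be generated by the variables $\zeta_uI(|\zeta_u|>M)$, and put $\zeta_u'=\zeta_u-\mathbb E[\zeta_u\mid\mathcal B]$.

Given $\mathcal B$, the $\zeta_u'$ are independent, centered and bounded by $2M$. At good sites they have a common characteristic function, of modulus at most $e^{-cy^2}$ for $|y|\le y_0$, for some $y_0>0$.

For each power of two $a_0\in[\Lambda/2,n^2]$, select $\lceil C_1\log n\rceil$ sites $u=kv$ with $y_0/4\le a_0|b_u|\le y_0/2$. This is possible because there are at least $ca_0^{1/\beta}-1$ such sites. Let $P$ be the union of the selections, so that $|P|\le C\log^2n$. Put
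$$V_t=\sum_{u\in P}b_u\zeta_{t+u}'.$$

Take $C_1$ large. Outside a $\mathcal B$-measurable event of probability $n^{-2}$, at least half of the sites are good in every translate of every selection by a point of $A_N$. For the rest of case (a) we condition on $\mathcal B$ and assume that this holds. Then
$$|\mathbb Ee^{iaV_t}|\le n^{-2}\qquad(\Lambda\le|a|\le n^2).$$
Apply Esseen's smoothing inequality [21, Chapter V] to the distribution function of $V_t$ and its convolution with $k_\Lambda$. The latter has bounded variation and derivative $O(\Lambda)$. We obtain
$$\sup_y|\mathbb Eh(y-V_t)|\le C\int_{\Lambda\le|a|\le n^2}\frac{|\mathbb Ee^{iaV_t}|}{|a|}\,da+\frac{C\Lambda}{n^2}\le\frac Cn.\tag{4.2}$$
It follows that
$$\sup_y\mathbb P(|V_t-y|\le p)\le C(\Lambda p+1/n),\qquad p>0.\tag{4.3}$$

*Step 2: removing interactions.* Let $J$ be the largest integer with $2^{Jd}\le n^r$, and put $P_0=P\cup\{0\}$. For $0\le j\le J$, join distinct $s,t\in A_N$ by an edge if the distance from $t-s$ to $P_0-P_0$ is less than $2^j$. This graph has degree $\lesssim2^{jd}$, so it has a proper colouring with $m_j\lesssim2^{jd}$ colours. Let $T_j(t)$ be the colour containing $t$, and put
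$$\mathcal E_j(t)=\bigcup_{i=j}^J\big((T_i(t)\setminus\{t\})+P\big),\qquad U_{j,t}=\sum_{w\in\mathcal E_j(t)}b_{w-t}\zeta_w'.$$
The sets $\mathcal E_j(t)$ decrease with $j$ and do not meet $t+P$.

For fixed $u\in P$, the points $s+u-t$ with $s\in T_i(t)\setminus\{t\}$ are $2^i$-separated and have norm at least $2^i$. Since $2\beta>d$,
$$\sum_{w\in\mathcal E_j(t)}b_{w-t}^2\le C|P|2^{-2j\beta}.$$
By Hoeffding's inequality, outside an event of probability $O(n^{-2})$,
$$|U_{j,t}|\le p_j:=2^{-j\beta}\log^2n\qquad\text{for all }j\le J,\ t\in A_N.\tag{4.4}$$

Put $y_{j,t}=x+\xi_t-X_t+U_{j,t}$ and define
$$Y_t^0=h(y_{0,t}),\qquad Y_t^*=I(|y_{J,t}|\le p_J),$$
$$Y_t^j=\{h(y_{j,t})-h(y_{j-1,t})\}\,I(|U_{j,t}-U_{j-1,t}|\le2p_{j-1}),\qquad1\le j\le J.$$
On the event (4.4), inequality (4.1) gives
$$\Big|h(x+\xi_t-X_t)-\sum_{j=0}^JY_t^j\Big|\le Y_t^*+C\Lambda p_J.\tag{4.5}$$

*Step 3: chaining at each scale.* For a colour $T$ of level $j$, let $\mathcal G_T=\sigma\{\zeta_w':w\notin T+P\}$. For $t\in T$, let $\mathcal H_t$ be generated by $\mathcal G_T$ and the $\zeta_w'$ with $w\in t+P$. The sets $t+P$, $t\in T$, are disjoint, so these $\sigma$-fields are conditionally independent.

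By construction, $y_{j,t}+V_t$ is $\mathcal G_T$-measurable. For $j\ge1$, so are $y_{j-1,t}+V_t$ and $U_{j,t}-U_{j-1,t}$. Thus $Y^j$ is an array for the level $j$ colouring, and (4.1)–(4.3) give
$$|\mathbb E_tY_t^j|\le C/n,\qquad\mathbb E_t|Y_t^j|\lesssim2^{-j\beta}.$$

Because $\xi$ is common to the class, the oscillation of $\gamma_tY_t^j$ on a cell is $|Y_t^j|\operatorname{osc}\gamma_t$. After division by a constant, Lemma 3.1 applies with $\mu\lesssim n2^{-j\beta}$ and $m\lesssim2^{jd}$. It yields
$$\mathbb E\max_{\Theta_N\times\mathcal X}\Big|\sum_t\gamma_tY_t^j\Big|\lesssim n^r2^{j(d(1-r)-\beta r)}+2^{jd}\lesssim n^r.$$
Here we used $\rho\ge d/\beta$, which is the inequality $\beta r\ge d(1-r)$.

Likewise, $Y^*$ is an array for the level $J$ colouring, with $\mathbb E_tY_t^*\lesssim2^{-J\beta}$. Hence
$$\mathbb E\max_{\mathcal X}\sum_t(Y_t^*+C\Lambda p_J)\lesssim n^r+n2^{-J\beta}\lesssim n^r+n^{1-r\beta/d}\lesssim n^r.$$
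Since $J\le C\log n$, (4.5) completes case (a).

### 4.2. Case (b)

*Step 1: a Gaussian component of the innovations.* Let $I_0$ be a bounded interval as in (b), and put $\sigma=1/\log n$. Let $\nu$ be the convolution of $N(0,\sigma^2)$ with the uniform law on the middle half of $I_0$. Its density is at most $2/|I_0|$, and $\nu(I_0^c)\le2e^{-c\log^2n}$.

The law of $\zeta_0$ dominates $\delta\nu|_{I_0}$ for a constant $\delta\in(0,1/2]$. So it is within $Ce^{-c\log^2n}$ in total variation of a mixture $\delta\nu+(1-\delta)\nu'$, where $\nu'$ is a probability measure.

Let $P=\{v,2v,\dots,qv\}$ with $q=\lceil C_1\log n\rceil$. At negligible cost, we give this mixture law to the innovations in $A_N+P$. They can then be written as
$$\zeta_w=\zeta_w''+\sigma e_wg_w,$$
where the $e_w$ are i.i.d. Bernoulli$(\delta)$, and the $g_w$ are i.i.d. standard normal and independent of all the other variables.

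For large $C_1$, outside an event of probability $n^{-2}$, each $t\in A_N$ has some $u(t)\in P$ with $e_{t+u(t)}=1$. Assume this, and condition on everything except the $g_w$. The vector $(X_t)_{t\in A_N}$ is now Gaussian.

*Step 2: sets with a well-conditioned covariance.* Group the sites $t$ according to $u(t)$ and their coset modulo $L\mathbb Z^d$, where $L=C_2q$ and $C_2$ is a large integer. There are $\lesssim1$ groups. Let $T$ be a nonempty subset of a group, with $u(t)=u$ on $T$, and put
$$D=(b_{s+u-t}/b_u)_{s,t\in T}=\mathrm{Id}+D'.$$
Since $|b_u|\ge cq^{-\beta}$, for large $C_2$ we have $\|D'\|_{HS}^2\le C(q/L)^{2\beta}|T|\le|T|/8$. Keeping only the variables $g_{s+u}$, $s\in T$, we also get
$$\operatorname{var}\Big(\sum_{t\in T}z_tX_t\Big)\ge\sigma^2b_u^2\|Dz\|_2^2,\qquad z\in\mathbb R^T.\tag{4.6}$$

We use the restricted invertibility theorem of Bourgain and Tzafriri [5], in the form given by Spielman and Srivastava [23, Theorem 2]. For every nonzero $k\times k$ matrix $A$, there is a set of at least $\lfloor\|A\|_{HS}^2/(4\|A\|_{op}^2)\rfloor$ coordinates such that
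$$\|Az\|_2^2\ge\frac{\|A\|_{HS}^2}{4k}\|z\|_2^2$$
for all $z$ supported on that set.

Let $\Pi$ be the orthogonal projection onto the eigenspaces of $D'D'^{\top}$ with eigenvalue at most $1/4$. Its rank is at least $|T|/2$, and $\|D^\top y\|_2\ge\|y\|_2/2$ on its range. Hence $\|\Pi D\|_{HS}^2\ge|T|/8$, while $\|\Pi D\|_{op}\le3/2$.

Taking $A=\Pi D$, we find a subset of $T$ with at least $\lfloor|T|/72\rfloor$ points such that $\|Dz\|_2^2\ge\|z\|_2^2/32$ for $z$ supported on it. Any singleton has this property too. Remove a nonempty subset of this kind and repeat with the rest of $T$. Each group is exhausted in $O(\log n)$ steps.

By (4.6), we have partitioned $A_N$ into $m\lesssim1$ colours, on each of which the covariance matrix is at least $\tau^2\mathrm{Id}$, where
$$\tau^2=\sigma^2b_{qv}^2/32,\qquad\tau^{-1}\le C(\log n)^{1+\beta}.$$

*Step 3: chaining.* After enlarging the probability space, we can write $X_t=X_t'+\tau g_t'$ on each colour $T$. Here the $g_t'$, $t\in T$, are i.i.d. standard normal and independent of $\mathcal G_T=\sigma\{X_t':t\in T\}$. Let $\mathcal H_t=\mathcal G_T\vee\sigma(g_t')$.

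Since $\Lambda\tau\ge c\log^2n$, Fourier inversion gives $|\mathbb E_th(x+\xi_t-X_t)|\le C/n$. On a cell,
$$\operatorname{osc}\{\gamma_th(x+\xi_t-X_t)\}\le C\operatorname{osc}\gamma_t+C\Lambda\operatorname{osc}\xi_t+I(\min\xi_t\le X_t-x\le\max\xi_t).$$
The conditional density of $X_t$ is at most $\tau^{-1}\le C\Lambda$. So the right side has conditional mean at most $C\Lambda(\operatorname{osc}\gamma_t+\operatorname{osc}\xi_t)$. Lemma 3.1, with $\mu=C\Lambda n$ and $m\lesssim1$, completes the proof. $\square$

## 5. Proof of Lemma 1.6

In this section $\rho=(d-1)/2$ and $r=(d-1)/(d+1)$. Call $Q\subset A_N$ *convex* if $Q=\mathbb Z^d\cap\operatorname{conv}Q$. Let $D_s(Q)$ be the set of points of $Q$ that lie in a closed half-space containing at most $s$ points of $Q$.

We first bound $|D_s(Q)|$. A closely related depth estimate, also based on reduction modulo a prime, appears in [11, Section 5.2]. We include a proof of the form needed here.

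LEMMA 5.1. – *For convex $Q\subset A_N$ and integers $s\ge1$, we have $|D_s(Q)|\le Cs^{1-r}n^r$.*

*Proof.* – We may assume $s\le n$. Choose a prime $p\in(2s,4s]$ and a uniform random vector $z\in(\mathbb Z/p\mathbb Z)^d$. Put
$$\mathcal L=\{u\in\mathbb Z^d:\langle u,z\rangle\equiv0\bmod p\},\qquad\nu=|\mathcal L\cap[-N,N]^d|.$$
A vector outside $p\mathbb Z^d$ belongs to $\mathcal L$ with probability $1/p$. Hence $\mathbb E\nu\le Cn/s$.

The cosets of $\mathcal L$ split $Q$ into at most $p$ pieces. By Andrews' theorem [2], a lattice polytope of dimension $j\ge2$ has at most $CV^{(j-1)/(j+1)}$ vertices, where $V$ is its volume relative to the lattice in its affine hull. For the convex hull of a piece, Blichfeldt's principle provides a translate containing at least $V$ points of $\mathcal L$. Their differences lie in $[-N,N]^d$, so $V\le\nu$. Thus each piece has at most $C\nu^r$ vertices, which is also true in dimensions $0$ and $1$. By Jensen's inequality, the expected total number of vertices is at most $Cs(n/s)^r$.

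Now let $t\in D_s(Q)$, and take a half-space as in the definition. If $t'$ is another point of $Q$ in it, then $t'-t\notin p\mathbb Z^d$. Otherwise the segment $[t,t']$ would contain at least $p+1$ points of $Q$ in the half-space. So with probability at least $1-s/p>1/2$, the point $t$ is the only point of its piece in the half-space, and is therefore a vertex. Comparing the two estimates proves the lemma. $\square$

Fix $\varepsilon\in(0,1]$ and a convex $Q\subset A_N$. We construct sets $Q^-\subset Q\subset Q^+$ that have short descriptions. Recall that half-spaces cut out at most $(n+1)^{d+1}$ different subsets of $A_N$.

*Outer approximation.* Start with $Q^+=A_N$. While $e:=|Q^+\setminus Q|$ exceeds $\varepsilon n$, choose a closed half-space disjoint from $Q$ that contains the largest number $s$ of points of $Q^+$, and remove these points. The set $Q^+$ stays convex.

Every point of $Q^+\setminus Q$ lies in some closed half-space disjoint from $Q$. So before the removal, $Q^+\setminus Q\subset D_s(Q^+)$. Lemma 5.1 gives
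$$s\ge cn(e/n)^{1+\rho}.$$
Thus at most $C2^{i\rho}$ steps are taken while $2^{-i-1}<e/n\le2^{-i}$. The procedure stops after at most $C\varepsilon^{-\rho}$ steps.

*Inner approximation.* Put $s=\lceil\varepsilon^{1+\rho}n\rceil$ and $D=D_s(Q)$. A half-space containing at least $s$ points of $Q$ contains at least $s$ points of $D$. To see this, perturb its normal to remove ties and take the $s$ outermost points.

If $|Q|<s$, put $R=\emptyset$. Otherwise draw $\lceil(d+2)(|D|/s)\log(n+1)\rceil$ independent uniform points of $D$. By a union bound, some outcome $R$ meets every half-space containing at least $s$ points of $Q$. Lemma 5.1 gives $|R|\le C\varepsilon^{-\rho}\log n$. Put $Q^-=\mathbb Z^d\cap\operatorname{conv}R$.

A point of $Q\setminus Q^-$ lies in a closed half-space that misses $R$, and this half-space contains fewer than $s$ points of $Q$. If $s=1$, there is no such point. If $s\ge2$, then $s\le2\varepsilon^{1+\rho}n$, and Lemma 5.1 gives $|Q\setminus Q^-|\le|D|\le C\varepsilon n$.

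We have shown that $|Q^+\setminus Q^-|\le C\varepsilon n$. The pair $(Q^-,Q^+)$ is determined by $C\varepsilon^{-\rho}\log n$ points of $A_N$ and $C\varepsilon^{-\rho}$ half-spaces, so it takes at most $\exp(C\varepsilon^{-\rho}\log^2n)$ values. Group the sets $Q$ according to this pair, and replace $\varepsilon$ by $\varepsilon/C$. This proves Lemma 1.6. $\square$
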